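# OPTIMAL MIXING OF MARKOV DECISION RULES MAY REQUIRE INFINITELY MANY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

A $\mathcal D$ restricted Markov decision process (MDP) is controlled by a sequence of decision rules from a finite set $\mathcal D$. For two states and two rules, van der Laan showed, under threshold and order assumptions, that a regular sequence maximizes the long-run average reward. We show that both threshold structure and regularity can be lost when one rule or one state is added. We construct an example with two states and three rules, and another with three states and two rules. Both have positive transition matrices and suitably chosen real rewards. In neither is the optimum attained by a deterministic controller with finite memory and finitely many semialgebraic tests on the state distribution. In particular, optimal stationary deterministic policies of the two-state example need infinitely many thresholds. For any prescribed $\alpha<1$, the examples can be chosen so that the rule counts of every optimal sequence deviate from every density by at least $n^\alpha$ on windows of arbitrarily large length $n$. The sizes are minimal: with two states, two rules and Dobrushin coefficients below one, a controller of this kind is always optimal.

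## 1. INTRODUCTION

We study the $\mathcal D$ restricted MDP of van der Laan [14]. There is a finite state space $S$ and a finite set $\mathcal D=\{d^a:a\in\mathcal A\}$ of decision rules. Rule $d^a$ has a transition matrix $P_a$ and a reward vector $r(d^a)$. A *policy* is a sequence $u=(u_1,u_2,\ldots)$ in $\mathcal A$. It moves the state distribution by $y_{t+1}=y_tP_{u_t}$, and its performance is

$$g(u)=\liminf_{N\to\infty}\frac1N\sum_{t=1}^N y_t\cdot r(d^{u_t}).$$

This model is also known as an unobservable, or blind, MDP. We call it *ergodic* if every $P_a$ has Dobrushin coefficient less than one, as positive matrices do. Then $g(u)$ does not depend on $y_1$. Moreover, some optimal policy is *stationary* in the sense that $u_t$ is a fixed function of $y_t$ [14, Theorem 18].

How complicated must this function be? Theorem 32 of [14] treats two states and two rules. It assumes that the function has a single threshold. Under further order conditions it deduces that some optimal policy is *regular*: for some density $\theta$, the number of uses of the first rule in any $n$ consecutive epochs differs from $n\theta$ by less than one. The article ends by asking about more states and about multiple thresholds. One might hope that a small ergodic model always has an optimal policy with finitely many thresholds, or one that is nearly regular. The following example, which accompanies us through the article, has neither.

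*Example 1:* A machine is either bad (state 1) or good (state 2), and is never inspected. It can be serviced ($d^1$), run lightly ($d^2$) or run heavily ($d^3$), with

$$P_1=\frac1{16}\begin{pmatrix}5&11\\1&15\end{pmatrix},\qquad P_2=\frac1{16}\begin{pmatrix}10&6\\6&10\end{pmatrix},\qquad P_3=\frac1{16}\begin{pmatrix}15&1\\11&5\end{pmatrix},$$

$$r(d^1)=\binom{b_1}{b_1},\qquad r(d^2)=\binom{b_2-\kappa}{b_2},\qquad r(d^3)=\binom{b_3-1}{b_3}.$$

For each integer $\ell\ge1$ we will find real numbers $\kappa,b_1,b_2,b_3$ for which every optimal policy has the word frequencies of the substitution

$$1\mapsto3^\ell1,\qquad 2\mapsto3^{\ell+1}1,\qquad 3\mapsto2.$$

It will follow that every optimal stationary policy, viewed as a function of the probability that the machine is bad, changes between light and heavy running infinitely often.

The average reward ignores transient behavior, so irregular decisions at distributions that are rarely visited would not prove this. The changes have to take place where the optimally controlled system spends a positive fraction of its time. We will also show that a finite memory cannot replace them.

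DEFINITION 2: *A finite controller consists of a finite set $Q$ of memory states, a partition of the distributions on $S$ into finitely many cells, and an update map. Each cell must meet every line in a finite union of intervals and points. At time $t$, the update map determines $u_t$ and the next memory state from the current memory state and the cell containing $y_t$.*

Semialgebraic cells are allowed. Periodic policies, multiple-threshold policies and threshold policies with hysteresis are all generated by finite controllers.

Our main result, Theorem 11, concerns Example 1 and a companion with three states and two rules. No finite controller generates an optimal policy in either, from any starting point. If $\ell$ is large, all optimal policies also deviate from regularity by $n^\alpha$ on some arbitrarily long windows, for a prescribed $\alpha<1$. Corollary 12 shows that the need for any given number of thresholds survives small perturbations of Example 1. Theorem 14 shows that, among sizes with at least two states and two rules, only $|S|=|\mathcal D|=2$ guarantees that an ergodic model has an optimal finite controller.

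The optimality of regular sequences in queueing control goes back to Hajek [9]. Bousch and Mairesse [2] and Dance and Silander [5] obtained it in other optimization problems. Ross [13] found that a two-state maintenance model with inspections can have four decision intervals for three actions. For unobservable MDPs that forget their initial distribution, Chatterjee et al. [4] proved that the value can be approximated although the exact value problem is undecidable. Yu and Bertsekas [15] proved that finite-state controllers are nearly optimal when the optimal average cost is constant. For matrix products, Hare, Morris and Sidorov [10] combined Sturmian sequences into extremal sequences of polynomial complexity. Aperiodicity alone is no obstacle to a finite controller, since one threshold can generate an aperiodic regular sequence. We know of no earlier ergodic example in which all finite controllers fail.

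Our method is closest to work relating extremal words to exchanges of finitely many intervals, by De Luca, Edson and Zamboni [6] and by Brown [3]. We adapt Rauzy's induction [12] so that three words describe infinitely many intervals.

Section 2 collects the tools. Section 3 constructs the examples, and Section 4 determines their optimal behavior. The main theorem is proved in Section 5, and Section 6 treats two states and two rules.

## 2. SCALAR MODELS

Let $I=[0,1]$. A *scalar model* has maps $f_a(x)=\lambda_ax+c_a$ of $I$ into itself, with $|\lambda_a|<1$, and evolves by $x_{t+1}=f_{u_t}(x_t)$. We use two kinds of rewards.

- In a model of the *first kind*, rule $a$ earns $r_a(x)=s_ax+b_a$. These are exactly the ergodic two-state MDPs, with $x$ the probability of state 1.
- In a model of the *second kind*, rule $a$ earns $r_{ia}(x)=s_{ia}x+b_{ia}$, where $i$ is the preceding rule.

We call $i$ the *mode*, and regard a model of the first kind as having a single mode.

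For a word $w=w_1\cdots w_n$, put $f_w=f_{w_n}\circ\cdots\circ f_{w_1}$ and let $\lambda_w$ be its slope. Let $U_{i,w}(x)$ be the total reward for playing $w$ from $x$ in mode $i$. It is affine in $x$, with slope bounded uniformly in $w$. We write $|w|$ for the length of $w$ and $|w|_a$ for the number of letters $a$ in it.

Let $\sigma$ be the left shift on $\Omega=\mathcal A^{\mathbb Z}$. For $\omega\in\Omega$, let $i(\omega)$ be the mode at time 0, and put

$$x(\omega)=\lim_{n\to\infty}f_{\omega_{-n}\cdots\omega_{-1}}(0),\qquad v(\omega)=\lim_{n\to\infty}\big(\text{slope of }U_{i(\omega),\omega_0\cdots\omega_{n-1}}\big).$$

These functions are continuous and satisfy

$$x(\sigma\omega)=f_{\omega_0}(x(\omega)),\qquad v(\omega)=s_{i(\omega)\omega_0}+\lambda_{\omega_0}v(\sigma\omega).\tag{1}$$

Put $\phi(\omega)=r_{i(\omega)\omega_0}(x(\omega))$. Let $g^*$ be the maximum of $\int\phi\,d\nu$ over the $\sigma$-invariant probability measures $\nu$. Measures attaining it are called *maximizing*, and $\mathcal M$ denotes the closure of the union of their supports. The *empirical measures* of a policy are $N^{-1}\sum_{t=1}^N\delta_{\sigma^t\omega}$, where $\omega$ is any two-sided extension of it.

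The next two lemmas use standard arguments of ergodic optimization [11]. The crossing inequality (2) is of the type familiar from Aubry–Mather theory.

LEMMA 3: *In every scalar model the following hold.*

1. *The maximal performance is $g^*$. Every limit point of the empirical measures of an optimal policy is maximizing.*
2. *If $\omega,\omega'\in\mathcal M$ and $i(\omega)=i(\omega')$, then*
$$\big(x(\omega)-x(\omega')\big)\big(v(\omega)-v(\omega')\big)\ge0.\tag{2}$$
3. *If $\omega\in\mathcal M$ and the pair $(i,x)$ has the same value at $\omega$ and $\sigma^n\omega$, where $n\ge1$, then the periodic policy with cycle $\omega_0\cdots\omega_{n-1}$ is optimal.*

PROOF: If $\omega$ extends $u$, then $x_t-x(\sigma^t\omega)\to0$. Every limit point $\nu$ of the empirical measures is therefore invariant and satisfies $g(u)\le\int\phi\,d\nu\le g^*$. The ergodic theorem, applied to an ergodic maximizing measure, gives a policy with performance $g^*$. This proves part 1.

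Define $V_i(x)=\sup_w\{U_{i,w}(x)-|w|g^*\}$. The number $U_{i,w}(x)$ differs by a uniformly bounded amount from the sum of $\phi$ over one cycle of the periodic sequence $\cdots www\cdots$. That sum is at most $|w|g^*$. Hence $V_i$ is finite and Lipschitz on $I$. If $j$ is the mode after $w$, then

$$V_i(x)\ge U_{i,w}(x)-|w|g^*+V_j(f_w(x)).\tag{3}$$

The continuous function

$$V_{i(\omega)}(x(\omega))-\phi(\omega)+g^*-V_{i(\sigma\omega)}(x(\sigma\omega))$$

is thus nonnegative. It has integral zero under every maximizing measure, so it vanishes on $\mathcal M$. Consequently (3) is an equality when $\omega\in\mathcal M$, $i=i(\omega)$, $x=x(\omega)$ and $w=\omega_0\cdots\omega_{n-1}$. Part 3 follows.

Subtract this equality from (3) at another point $x'$ and let $n\to\infty$. This gives

$$V_i(x')-V_i(x(\omega))\ge v(\omega)\,(x'-x(\omega)).$$

Take $x'=x(\omega')$, interchange $\omega$ and $\omega'$, and add the two inequalities to obtain (2). ∎

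For an invariant measure $\nu$, let $\Phi(\nu)$ be the vector of probabilities $\Phi_{ia}=\nu\{i(\omega)=i,\ \omega_0=a\}$. In a model of the first kind, all probability vectors occur. In a model of the second kind, those with equal marginals occur, as stationary Markov chains show.

LEMMA 4: *Fix the maps $f_a$, the slopes $s_{ia}$ and a strictly positive vector $\Phi^0$ of this form. Then the constants $b_{ia}$ can be chosen so that some maximizing measure $\mu$ has $\Phi(\mu)=\Phi^0$.*

PROOF: Let $F(\Phi)$ be the maximum of $\int s_{i(\omega)\omega_0}x(\omega)\,d\nu$ subject to $\Phi(\nu)=\Phi$. This function is concave, and $\Phi^0$ lies in the relative interior of its domain. Let $-b$ be a supergradient at $\Phi^0$. Then $F(\Phi)+b\cdot\Phi$ is largest at $\Phi^0$, so a measure attaining $F(\Phi^0)$ is maximizing. ∎

Dependence on the preceding rule can be implemented with one additional state.

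LEMMA 5: *Consider a model of the second kind with $\mathcal A=\{0,1\}$, with $f_a(I)\subset(0,1)$, and with $s_{11}-s_{01}\ne s_{10}-s_{00}$. There is an MDP with three states, two rules and positive transition matrices in which every policy has the same performance as in the scalar model. Moreover, there are injective affine maps $Y_0,Y_1$ such that its state distributions satisfy $y_t=Y_{u_{t-1}}(x_t)$ for $t\ge2$, where $(x_t)$ is a trajectory of the scalar model.*

PROOF: The affine functions $r_{10}-r_{00}$ and $r_{11}-r_{01}$ have different slopes. They therefore take a common value $\delta$ at some $o\in\mathbb R$, and

$$r_{ia}(x)=r_{0a}(x)+i\delta+(s_{1a}-s_{0a})\,i(x-o).$$

Consider the triangle with vertices $(0,0)$, $(1,K)$ and $(1,-K)$. For large $K$, both affine maps

$$G_a(x,z)=\big(f_a(x),\ a(f_a(x)-o)\big)$$

send it into its interior. In barycentric coordinates they are positive stochastic $3\times3$ matrices. Give rule $a$ the affine reward $r_{0a}(x)+a\delta+(s_{1a}-s_{0a})z$, whose values at the vertices form its reward vector.

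After rule $i$ we have $z=i(x-o)$, which defines $Y_i$. On this line rule $a$ earns $r_{ia}(x)+(a-i)\delta$. The last term telescopes along any policy. ∎

## 3. CONSTRUCTION OF THE EXAMPLES

Fix $\ell\ge1$. We treat two scalar models together. Each has $\lambda_a=1/4$, pairwise disjoint images $f_a(I)$, a parameter $\kappa\in[1/2,2]$, and three initial words.

*Model I* is Example 1. It is of the first kind, with

$$f_a(x)=\frac x4+\frac{5a-4}{16},\qquad(s_1,s_2,s_3)=(0,-\kappa,-1),\qquad(A_0,B_0,C_0)=(1,2,3).$$

*Model II* is of the second kind, with

$$f_0(x)=\frac x4+\frac{11}{16},\qquad f_1(x)=\frac x4+\frac1{16},$$

$$(s_{00},s_{01},s_{10},s_{11})=(-1,-\kappa,0,4\kappa),\qquad(A_0,B_0,C_0)=(110,10,0).$$

Since $5\kappa\ne1$, Lemma 5 applies to Model II.

### 3.1. A Hierarchy of Blocks

Define two moves on triples of words:

$$\mathsf L:(A,B,C)\mapsto(CA,B,C),\qquad \mathsf R:(A,B,C)\mapsto(A,CA,B).$$

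A *round* consists of $\ell$ moves $\mathsf L$ followed by one move $\mathsf R$. We repeat rounds forever and call the words $A_n,B_n,C_n$ obtained after $n$ moves *blocks*. Put $n_k=k(\ell+1)$, and write $A^{(k)},B^{(k)},C^{(k)}$ for the blocks after $k$ rounds. Then

$$A^{(k+1)}=(C^{(k)})^\ell A^{(k)},\qquad B^{(k+1)}=(C^{(k)})^{\ell+1}A^{(k)},\qquad C^{(k+1)}=B^{(k)}.\tag{4}$$

The matrix of this substitution and its characteristic polynomial are

$$M=\begin{pmatrix}1&1&0\\0&0&1\\\ell&\ell+1&0\end{pmatrix},\qquad\chi(z)=z^3-z^2-(\ell+1)z+1.$$

The matrix is primitive. Let $\gamma$ be its Perron root. The length of each block of round $k$ is asymptotic to a positive multiple of $\gamma^k$.

We have $\chi(-1)=\ell$, $\chi(0)=1$ and $\chi(1)=\chi(\sqrt{\ell+1})=-\ell$. Thus $\chi$ is irreducible over $\mathbb Q$. Besides $\gamma$, it has a root in $(0,1)$ and a root $\gamma'<-1$. As the roots sum to one,

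$$\gamma>\sqrt{\ell+1},\qquad\gamma-1<|\gamma'|<\gamma.\tag{5}$$

Let $\beta_0=(\beta_0^A,\beta_0^B,\beta_0^C)$ be the positive right eigenvector of $M$ with $\beta_0^A|A_0|+\beta_0^B|B_0|+\beta_0^C|C_0|=1$. Define

$$\beta_{n+1}=\begin{cases}(\beta_n^A,\ \beta_n^B,\ \beta_n^C-\beta_n^A)&\text{for a move }\mathsf L,\\(\beta_n^A-\beta_n^C,\ \beta_n^C,\ \beta_n^B)&\text{for a move }\mathsf R.\end{cases}\tag{6}$$

The inverses of these linear maps preserve positivity, and their product over a round is $M$. Hence $\beta_{n_k}=\gamma^{-k}\beta_0$, and every $\beta_n$ is positive. In particular,

$$\beta_n^C>\beta_n^A\ \text{ before a move }\mathsf L,\qquad\beta_n^A>\beta_n^C\ \text{ before a move }\mathsf R.\tag{7}$$

### 3.2. Choice of the Rewards

An *$n$-parsing* of $\omega\in\Omega$ is a decomposition into blocks $A_n,B_n,C_n$. Its block boundaries are called *cuts*. A cut at 0 lies between $\omega_{-1}$ and $\omega_0$. All cuts have the same mode, since in Model II every block ends in 0.

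LEMMA 6: *In each model there is a $\kappa\in[1/2,2]$ such that the following hold for all $n$ and all $n$-parsed sequences $\omega,\omega'$ with a cut at 0.*

1. *If the block before the cut in $\omega$ is smaller than that in $\omega'$, in the order $A_n<B_n<C_n$, then $x(\omega)<x(\omega')$.*
2. *If the block after the cut is $A_n$ in $\omega$ and is $B_n$ or $C_n$ in $\omega'$, then $v(\omega)>v(\omega')$.*

PROOF: Part 1 holds for $n=0$ by the order of the disjoint intervals $f_a(I)$. In Model II the three possible pasts end in $110$, $010$ and $00$.

After a move $\mathsf L$, the new blocks end in the old blocks $A,B,C$ respectively, so the order persists. After a move $\mathsf R$ they end in $A,A,B$, so only the new blocks $A$ and $CA$ need to be compared. The new block $A$ is preceded by an old $A$ or $B$, whereas the final $A$ of $CA$ is preceded by $C$. Apply the induction hypothesis at the start of these two copies of $A$, and then apply the increasing map $f_A$. This proves part 1 for every $\kappa$.

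For part 2, let $h_W$ be the affine map that, by (1), gives $v$ at the start of a block $W$ in terms of $v$ at its end. Its slope is $\lambda_W\le1/4$, and $h_{CA}=h_C\circ h_A$. Let $t_n$ be the fixed point of $h_{A_n}$, and put

$$p_n=t_n-h_{B_n}(t_n),\qquad q_n=t_n-h_{C_n}(t_n).$$

In both models $(t_0,p_0,q_0)=(0,\kappa,1)$.

A move $\mathsf R$ interchanges $p_n$ and $q_n$. For a move $\mathsf L$, write $A,B,C$ for $A_n,B_n,C_n$. From $h_{CA}(t_n)=t_n-q_n$ we obtain

$$t_{n+1}=t_n-\frac{q_n}{1-\lambda_A\lambda_C},\qquad p_{n+1}=p_n-\frac{(1-\lambda_B)q_n}{1-\lambda_A\lambda_C},\qquad q_{n+1}=\frac{\lambda_C(1-\lambda_A)q_n}{1-\lambda_A\lambda_C}.$$

So, if $p_n,q_n>0$, then $q_{n+1}>0$ and $p_n/q_n=\psi_n(p_{n+1}/q_{n+1})$, where

$$\psi_n(z)=\frac{1-\lambda_B+\lambda_C(1-\lambda_A)z}{1-\lambda_A\lambda_C}\quad\text{for }\mathsf L,\qquad\psi_n(z)=\frac1z\quad\text{for }\mathsf R.$$

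These maps are injective and do not depend on $\kappa$. Each sends $[1/2,2]$ into itself, the first kind into $[3/4,8/5]$. By compactness we can choose

$$\kappa\in\bigcap_{n\ge0}\psi_0\circ\cdots\circ\psi_n([1/2,2]).\tag{8}$$

Induction then gives $p_n,q_n>0$ and $p_n/q_n\in[1/2,2]$ for all $n$.

Put $m=\max(p_n,q_n)$. At the start of a block $W=A_n,B_n,C_n$, the quantity $t_n-v$ equals $0,p_n,q_n$ respectively, plus $\lambda_W$ times its value at the end of the block. It therefore lies in $[0,4m/3]$ at every cut. It is at most $m/3$ at the start of $A_n$, and at least $m/2$ at the start of $B_n$ or $C_n$. ∎

Lemma 6 does not compare futures beginning with $B_n$ to futures beginning with $C_n$. Their values of $v$ turn out to be interlaced, and this produces the thresholds.

Fix $\kappa$ as in Lemma 6. Choose the constants $b$ and a maximizing measure $\mu$ by Lemma 4. In Model I take $\Phi^0=\beta_0$. In Model II take

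$$(\Phi^0_{00},\Phi^0_{01},\Phi^0_{10},\Phi^0_{11})=(\beta_0^C,\ \beta_0^A+\beta_0^B,\ \beta_0^A+\beta_0^B,\ \beta_0^A).\tag{9}$$

This completes the definition of both models.

## 4. STRUCTURE OF THE OPTIMAL POLICIES

We have prescribed only the frequencies $\Phi(\mu)$. The crossing inequality now forces the whole hierarchy of blocks.

PROPOSITION 7: *Every $\omega\in\mathcal M$ has an $n$-parsing for each $n$, the $(n+1)$-parsing being obtained by erasing all cuts $C_n|A_n$. The $\mu$-probabilities that $A_n$, $B_n$ and $C_n$ start at 0 are given by $\beta_n$. Moreover, $\mu$ is the only invariant probability measure on $\mathcal M$, and hence the only maximizing measure.*

PROOF: In Model I the assertions about parsing are trivial for $n=0$. In Model II all $s_{ia}$ lie in $[-2\kappa,4\kappa]$, so $-8\kappa/3\le v\le16\kappa/3$. Suppose that $\omega_{-2}\omega_{-1}\omega_0=010$ and $\omega'_{-2}\omega'_{-1}\omega'_0=111$. The modes agree, and

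$$x(\omega)>x(\omega'),\qquad v(\omega)\le\frac{4\kappa}3<\frac{10\kappa}3\le v(\omega').$$

By (2), the words $010$ and $111$ cannot both occur in $\mathcal M$. The first does occur, because $\Phi^0_{01}>\Phi^0_{11}$. Cutting after every 0 therefore gives a 0-parsing of each $\omega\in\mathcal M$. By (9), its block probabilities are $\beta_0$.

Suppose the $n$-parsing has been constructed, with probabilities $\beta_n$. Consider the two classes of cuts

$$C_n|W\ \text{ with }W\ne A_n,\qquad\qquad W'|A_n\ \text{ with }W'\ne C_n.$$

By Lemma 6, a cut of the first class has larger $x$ and smaller $v$ than a cut of the second. By (2), at most one class occurs in $\mathcal M$.

Before a move $\mathsf L$, the first class occurs by (7), so every $A_n$ is preceded by $C_n$. Before a move $\mathsf R$, the second class occurs, so every $C_n$ is followed by $A_n$. In either case, erasing the cuts $C_n|A_n$ gives an $(n+1)$-parsing, and the probabilities change according to (6).

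Now let $\nu$ be any invariant probability measure on $\mathcal M$. Its block probabilities are nonnegative and obey (6). Their initial vector thus lies in $\bigcap_kM^k\mathbb R_+^3$, which is the ray through $\beta_0$ by the Perron–Frobenius theorem. It equals $\beta_0$ by normalization. The cuts of round $k$ have density $O(\gamma^{-k})$, so the probability of a word $w$ is

$$\nu[w]=\lim_{k\to\infty}\gamma^{-k}\sum_{W\in\{A,B,C\}}\beta_0^W\cdot\#\{\text{occurrences of }w\text{ in }W^{(k)}\}.\tag{10}$$

Hence $\nu=\mu$. ∎

It follows that $\mathcal M$ is the support of $\mu$. By Lemma 3, the empirical measures of every optimal policy converge to $\mu$. From now on, parsings are those of Proposition 7.

The first assertion below is a known property of linearly recurrent sequences [7]. We include the argument.

LEMMA 8: *There is an integer $D\ge1$ such that every word with period $q$ occurring in $\mathcal M$ has length less than $Dq$. The distribution of $x$ under $\mu$ has no atoms.*

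PROOF: By primitivity there is a $j$ such that any two block types that are adjacent in some iterate of (4) are adjacent, in the same order, in the $j$th iterate of every type.

Given $q$, let $k$ be the first round whose blocks are all longer than $q$. By (10), a word of length $q+1$ occurring in $\mathcal M$ lies inside blocks of arbitrarily late rounds. It thus lies inside an adjacent pair of round-$k$ blocks of the kind just described, and hence inside every block of round $k+j$. Those blocks have length $O(q)$. So, for a constant $D$, every word of length $Dq$ in $\mathcal M$ contains all words of length $q+1$ in $\mathcal M$.

If such a word had period $q$, all points of $\mathcal M$ would have period $q$. The unique invariant measure would be carried by one periodic orbit, and $\beta_0$ would be rational. This is impossible because $\gamma$ is irrational.

Since the intervals $f_a(I)$ are disjoint, $x(\omega)$ determines the past of $\omega$. An atom would give, by Poincaré recurrence, some $\omega\in\mathcal M$ and $q\ge1$ with $x(\sigma^q\omega)=x(\omega)$. The past of $\omega$ would have period $q$, contrary to the first assertion. ∎

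Let $J_k$ be the set of $\omega\in\mathcal M$ whose $n_k$-parsing has a block $A^{(k)}$ starting at 0.

LEMMA 9: *The following hold for $k\ge1$.*

1. *$\mu(J_k)=\beta_0^A\gamma^{-k}$.*
2. *On $J_k$, the rule $\omega_0$ is the first letter of $C_0$ if $k$ is odd, and the first letter of $B_0$ if $k$ is even. These letters differ.*
3. *If $\omega\in J_k$, $\omega'\in J_j$ and $j>k$, then $x(\omega)\ge x(\omega')$.*
4. *If $j\ge k+2$, then the past of every point of $J_j$ ends in $A^{(k)}$.*

PROOF: Part 1 follows from Proposition 7. By (4), both $A^{(k+1)}$ and $C^{(k+2)}$ begin with $C^{(k)}$, and $C^{(1)}=B_0$. This gives part 2. All three blocks of round $k+2$ end in $A^{(k)}$, which gives part 4.

For part 3, the move following the $n_k$-parsing is $\mathsf L$, and it erases every cut in front of a block $A^{(k)}$. The cut at 0 of $\omega'$ survives this move, so the block after it is not $A^{(k)}$. Lemma 6 gives $v(\omega)>v(\omega')$, and (2) gives the assertion. ∎

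*Example 10:* Take $\ell=1$ in Example 1. Then $\gamma=2\cos(\pi/7)$, and (8) gives $\kappa\approx0.962$. The blocks $A^{(1)},\ldots,A^{(4)}$ are

$$31,\qquad231,\qquad331231,\qquad2231331231.$$

They are started at successively smaller probabilities of the bad state, and their first rules alternate between heavy and light running.

## 5. FAILURE OF FINITE CONTROLLERS AND OF REGULARITY

Lemma 9 supplies infinitely many alternations. To exclude memory as well, we show that a controller would have to distinguish two neighboring sets $J_j$ and $J_{j+1}$ long before reaching them. It would have to do so during a fraction of time that stays bounded away from zero along a sequence $j\to\infty$, and this is impossible.

THEOREM 11: *Consider either Model I, which has two states and three rules, or the MDP with three states and two rules obtained from Model II by Lemma 5. Both have positive transition matrices.*

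1. *For every $\ell\ge1$, no finite controller generates an optimal policy, whatever its initial memory state and the initial distribution.*
2. *Let $0<\alpha<1$, and let $\ell$ be sufficiently large in terms of $\alpha$. For every optimal policy $u$, every rule $a$ and every $\theta\in\mathbb R$, there are arbitrarily long words $w$ of consecutive letters of $u$ with*
$$\big||w|_a-\theta|w|\big|\ge|w|^\alpha.$$

PROOF: *Part 1.* Suppose a finite controller generates an optimal policy $u$, with memory states $m_1,m_2,\ldots$. From time 2 on, the state distribution lies on one line for each mode, parametrized by $x_t$. So there is a finite set $Z\subset\mathbb R$ such that, for $x_t\notin Z$, the cell is determined by the mode and by the component of $\mathbb R\setminus Z$ containing $x_t$. Let $\zeta(\omega)$ denote this pair for $i(\omega)$ and $x(\omega)$. By Lemma 8 it is defined $\mu$-almost everywhere. Write $\Gamma$ for the update map, regarded as a function of the memory state and this pair.

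We first pass to a stationary limit. Let $\nu$ be a limit point of the empirical measures of $(u,m)$ on $\Omega\times Q^{\mathbb Z}$. It is invariant, and its first marginal is $\mu$. For $\delta>0$, the set

$$\{(\omega,m):\operatorname{dist}(x(\omega),Z)>\delta,\ (\omega_0,m_1)\ne\Gamma(m_0,\zeta(\omega))\}$$

is open. The forward shifts of our trajectory visit it only finitely often, because $x_t-x(\sigma^t\omega)\to0$ for any extension $\omega$ of $u$. It is therefore $\nu$-null. Hence $(\omega_0,m_1)=\Gamma(m_0,\zeta(\omega))$ holds $\nu$-almost surely.

Let $Q(\omega)\subseteq Q$ be the support of the conditional law of $m_0$ given $\omega$. It is nonempty and depends measurably on $\omega$. By invariance of $\nu$, there is an invariant set $\mathcal M'\subseteq\mathcal M$ of full measure on which

$$\Gamma(m,\zeta(\omega))\in\{\omega_0\}\times Q(\sigma\omega)\qquad\text{for all }m\in Q(\omega).$$

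Suppose that $\omega,\omega'\in\mathcal M'$, that $\omega_0\ne\omega_0'$, and that $\zeta(\sigma^{-t}\omega)=\zeta(\sigma^{-t}\omega')$ for $0\le t\le N$. Then

$$Q(\sigma^{-t}\omega)\cap Q(\sigma^{-t}\omega')=\emptyset\qquad(0\le t\le N),\tag{11}$$

since a common memory state would lead to the same rule at time 0.

Fix $\varepsilon>0$. There is a function $\widetilde Q$, depending only on finitely many coordinates $\omega_{-r},\ldots,\omega_r$, such that the set $E=\{\omega:Q(\omega)\ne\widetilde Q(\omega)\}$ has $\mu(E)<\varepsilon$. We will bound $\mu(E)$ from below independently of $\varepsilon$.

Take $k$ large, put $W=A^{(k)}$, and let $N=\lfloor|W|/(2D)\rfloor>r$. For $0\le t\le N$, let $W_t$ be $W$ without its last $t$ letters, and put $I_t=f_{W_t}(I)$. These intervals are pairwise disjoint. Indeed, if $I_t$ meets $I_{t'}$ with $t<t'$, then the prefix $W_{t'}$ of $W_t$ is also a suffix of it. Thus $W_t$ has period $t'-t\le N$ and length at least $|W|/2\ge DN$, contrary to Lemma 8.

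Each $z\in Z$ therefore lies in at most one $I_t$. If it does, move it forward by the maps of the last $t$ letters of $W$. This produces a set $Z'$ of at most $|Z|$ points. By Lemma 9, the $|Z|+1$ open intervals

$$\big(\inf x(J_{j+1}),\ \sup x(J_j)\big),\qquad j=k+2,\ k+4,\ \ldots,\ k+2+2|Z|,$$

are pairwise disjoint. Choose $j$ so that its interval $H$ misses $Z'$. Let $J$ and $J'$ consist of the points of $J_j\cap\mathcal M'$ and $J_{j+1}\cap\mathcal M'$, respectively, for which $x\in H$. Since $x$ has no atoms, each has measure at least $\beta_0^A\gamma^{-k-3-2|Z|}$.

Take any $\omega\in J$ and $\omega'\in J'$. Their rules at time 0 differ, and both pasts end in $W$. For $0\le t\le N$, their modes at time $-t$ agree, and both $x(\sigma^{-t}\omega)$ and $x(\sigma^{-t}\omega')$ lie in $I_t$. A point of $Z$ between these two numbers would give a point of $Z'$ in $H$. Hence the values of $\zeta$ agree, and (11) applies.

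For $r<t\le N$, however, $\widetilde Q(\sigma^{-t}\omega)=\widetilde Q(\sigma^{-t}\omega')$, because all coordinates involved lie in the common word $W$. So one of $\sigma^{-t}\omega$ and $\sigma^{-t}\omega'$ belongs to $E$. As the pair was arbitrary, $E$ contains $\sigma^{-t}J$ or $\sigma^{-t}J'$ for each such $t$. The sets belonging to different $t$ are disjoint, since $x$ maps them into different intervals $I_t$. Therefore

$$\varepsilon>\mu(E)\ge(N-r)\,\beta_0^A\,\gamma^{-k-3-2|Z|}.$$

Let $k\to\infty$, and put $c=\lim\gamma^{-k}|A^{(k)}|>0$. We obtain

$$\varepsilon\ge\frac{c\,\beta_0^A}{2D}\,\gamma^{-3-2|Z|},$$

which is false for small $\varepsilon$.

*Part 2.* By (5), $|\gamma'|>\gamma^\alpha$ for all large $\ell$. Let $\xi$ be the row vector with entries $|W|_a-\theta|W|$ for $W=A_0,B_0,C_0$. It is nonzero, since in neither model are the letter counts of these words proportional to their lengths. The corresponding vector for round $k$ is $\xi M^k$.

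For a root $z$ of $\chi$, the vector $e(z)=(1,z-1,z^2-z)^T$ satisfies $Me(z)=ze(z)$. We claim that $\xi e(\gamma)$ and $\xi e(\gamma')$ are not both zero. If they were, solving the first equation for $\theta$ would place $\theta$ in the cubic field $\mathbb Q(\gamma)$. The second equation would say that $\theta$ is fixed by the embedding $\gamma\mapsto\gamma'$. The elements so fixed form a proper subfield, so $\theta$ would be rational. Then $\xi e(z)$ would be a nonzero rational polynomial of degree at most two vanishing at $\gamma$, which is impossible.

It follows that $\|\xi M^k\|_\infty\ge c'|\gamma'|^k$ for some $c'>0$. The blocks of round $k$ have length of order $\gamma^k$, so for large $k$ one of them satisfies the required inequality. Every block has positive $\mu$-probability and therefore occurs in every optimal policy. ∎

The rewards in Theorem 11 were chosen exactly. Any finite lower bound on the number of thresholds, however, holds on an open set of models, which includes models with rational data.

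COROLLARY 12: *Fix $\ell$. For every $K$ there is an $\varepsilon>0$ with the following property. Consider any MDP with two states and three rules whose transition probabilities and rewards are within $\varepsilon$ of those of Model I. Then every stationary policy that is constant on the members of a partition of $I$ into $K+1$ intervals has performance at least $\varepsilon$ below the optimum.*

PROOF: By Lemmas 8 and 9, choose $\omega^j\in J_j$, for $1\le j\le K+2$, with $x(\omega^j)$ strictly decreasing. Put $w^j=\omega^j_{-n}\cdots\omega^j_{-1}$, with $n$ so large that the intervals $f_{w^j}(I)$ are disjoint. They remain disjoint and in the same order under small perturbations.

The rules $\omega_0^j$ alternate. A sequence generated by a stationary policy with $K+1$ intervals must therefore omit one of the words $w^j\omega_0^j$. The invariant measures giving probability zero to at least one of these words form a compact set that excludes $\mu$. On this set, $\int\phi\,d\nu\le g^*-3\delta$ for some $\delta>0$. Choose $\varepsilon\le\delta$ so small that the order of the intervals is preserved and $\phi$ changes by at most $\delta$ uniformly. ∎

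## 6. TWO STATES AND TWO DECISION RULES

To see that our examples cannot be made smaller, we need a positive result that assumes neither a threshold nor signs for the eigenvalues. The last case of its proof compares the two orders of applying the rules, as does Theorem 27 of [14].

PROPOSITION 13: *Every ergodic MDP with two states and two rules has an optimal policy that is periodic or is stationary with at most one threshold.*

PROOF: Use a scalar model of the first kind with $\mathcal A=\{0,1\}$. Put

$$p_a=\frac{c_a}{1-\lambda_a},\qquad\tau_a=\frac{s_a}{1-\lambda_a},\qquad\eta=(p_1-p_0)(\tau_1-\tau_0).$$

Interchanging the rules does not change $\eta$. Let $e_a=(1-\lambda_a)a$ and $k_a(z)=e_a+\lambda_az$, and define

$$\xi^-(\omega)=\lim_n k_{\omega_{-1}}\circ\cdots\circ k_{\omega_{-n}}(0),\qquad\xi^+(\omega)=\lim_n k_{\omega_0}\circ\cdots\circ k_{\omega_n}(0).$$

Then $x=p_0+(p_1-p_0)\xi^-$ and $v=\tau_0+(\tau_1-\tau_0)\xi^+$. We also have

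$$s_a=(1-\lambda_a)\tau_0+(\tau_1-\tau_0)e_a,\qquad(1-\lambda_{\omega_0})x(\omega)=x(\omega)-x(\sigma\omega)+c_{\omega_0}.$$

Hence there are constants $\tilde b_a$ such that, for every invariant $\nu$,

$$\int\phi\,d\nu=\int\Big(\tilde b_{\omega_0}+\eta\sum_{t\ge1}e_{\omega_{-t}}\,\lambda_{\omega_{-t+1}\cdots\omega_{-1}}\,e_{\omega_0}\Big)d\nu.$$

If $\eta=0$, a constant policy is optimal. In general, the right side is unchanged by time reversal, so $\mathcal M$ is closed under reflections.

*Case $\eta>0$.* The reflection $t\mapsto-1-t$ interchanges $\xi^-$ and $\xi^+$. Applying (2) to a point and its reflection gives $\xi^-=\xi^+$ on $\mathcal M$. Thus $k_{\omega_0}$ interchanges $\xi^-(\omega)$ and $\xi^-(\sigma\omega)$. It is a contraction, so both numbers equal its fixed point $\omega_0$. All sequences in $\mathcal M$ are therefore constant.

*Case $\eta<0$, with a negative slope, say $\lambda_0<0$.* Let $\omega\in\mathcal M$ have $\omega_0=0$, and put $z=\xi^-(\omega)$ and $z'=\xi^+(\sigma\omega)$. The pair $(\xi^-,\xi^+)$ is $(z,\lambda_0z')$ at $\omega$. It is $(z',\lambda_0z)$ at the reflection of $\omega$ under $t\mapsto-t$. Inequality (2) reads $-\eta\lambda_0(z-z')^2\ge0$, so $z=z'$.

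Either the constant policy 1 is optimal or, by recurrence, some $\omega\in\mathcal M$ begins with $01^n0$. In the latter case, use the equality just proved at both zeros. It shows that the contraction $k_1^n\circ k_0$ interchanges $\xi^-(\omega)$ and $\xi^-(\sigma^{n+1}\omega)$. These numbers are then equal, and Lemma 3 gives an optimal periodic policy.

*Case $\eta<0$, with $\lambda_0,\lambda_1\ge0$.* Label the rules so that $p_1>p_0$ and $\tau_0>\tau_1$. For a function $V$ on $I$, put

$$T_aV=r_a+V\circ f_a,\qquad TV=\max(T_0V,T_1V),\qquad\Delta_V=T_0V-T_1V.$$

Then

$$\Delta_{TV}=\max(\Delta_V\circ f_0,0)+\min(\Delta_V\circ f_1,0)+(T_0T_1V-T_1T_0V).\tag{12}$$

Up to a constant, the last term equals

$$(1-\lambda_0)(1-\lambda_1)(\tau_0-\tau_1)x+V(f_1(f_0(x)))-V(f_0(f_1(x))).$$

The two arguments of $V$ are nondecreasing in $x$ and differ by the positive constant $(1-\lambda_0)(1-\lambda_1)(p_1-p_0)$. So this term is nondecreasing whenever $V$ is convex.

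Let $\mathcal K$ consist of the convex functions $V$ with $V(0)=0$, with difference quotients in $[\tau_1,\tau_0]$, and with $\Delta_V$ nondecreasing. This set is convex and compact in the uniform norm, and it contains $V(x)=\tau_0x$. The operator $T$ preserves convexity and the slope bounds. By (12), the continuous map $V\mapsto TV-(TV)(0)$ sends $\mathcal K$ into itself.

Schauder's theorem gives $V\in\mathcal K$ and $g\in\mathbb R$ with $TV=V+g$. By telescoping, no policy earns more than $g$, and $g$ is attained by using rule 0 exactly when $\Delta_V(x)\ge0$. This policy has at most one threshold. ∎

THEOREM 14: *Let $n,m\ge2$. Every ergodic $\mathcal D$ restricted MDP with $n$ states and $m$ rules has an optimal policy generated by a finite controller if and only if $n=m=2$.*

PROOF: Sufficiency is Proposition 13. For necessity we enlarge the examples of Theorem 11 by two operations.

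First, a rule may be duplicated. Identifying the copies turns a controller for the larger model into one for the original model with the same performance.

Second, a state may be split into two copies with the same rewards and outgoing probabilities, each entered with half the original probability. From time 2 on, the new distribution is an injective linear image of the old one. Cells pull back to cells allowed by Definition 2. So a controller for the larger model, restarted at time 2, again gives one for the original model.

Neither operation changes the optimal performance, and together they reach every size other than $n=m=2$. ∎

## 7. CONCLUDING REMARKS

Ergodicity guarantees an optimal stationary policy. Beyond two states and two rules, it does not guarantee a description of an optimal policy by finitely many thresholds and finite memory. Nor does it guarantee an optimal sequence with deviations $O(n^\alpha)$, for any fixed $\alpha<1$. An extension of Theorem 32 of [14] must therefore retain structural assumptions. Our examples violate its threshold condition, so they do not exclude extensions that assume that condition. The passage from a second large eigenvalue to unbalanced words, used in Theorem 11, is classical for substitutions [1,8]. What is new here is that such a substitution is forced by optimality in models of the smallest possible size.

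Three questions remain open. We have not shown that the rewards in Theorem 11 can be rational. Our controllers are deterministic, and the proof does not cover randomized memory updates. Finally, Corollary 12 gives no rate, and it would be useful to know the largest loss that a restriction to $K$ thresholds can cause in a two-state model with three rules and normalized rewards.
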